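# Kiefer–Wolfowitz and SPSA on Nonsmooth Objectives: A Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Kiefer–Wolfowitz algorithm and simultaneous perturbation stochastic approximation (SPSA), run without modification, minimize a nondifferentiable function on $\mathbb R^d$ from noisy measurements. The step-sizes $a_k\asymp k^{-\alpha}$ and perturbation sizes $c_k\asymp k^{-\gamma}$ obey the classical conditions. The perturbations come from any finite symmetric design, used all at once, at random, or in a deterministic one-simulation cycle. For every $d\ge2$, the answer is positive exactly when $\alpha<3\gamma$. In that range the iterates track the Clarke differential inclusion of every Lipschitz objective, and they converge to the minimizers of a coercive convex one. When $\alpha\ge3\gamma$, which includes the standard choices of exponents, there is a convex Lipschitz objective with a unique minimizer on which the cost tends to $+\infty$ almost surely. We also show that with the best constant step-sizes, the worst-case average error of Kiefer–Wolfowitz and SPSA on convex Lipschitz objectives is $T^{-1/5}$ after $T$ iterations, up to a factor $\log T$.

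## I. Introduction

Finite-difference stochastic approximation is a basic tool for optimizing a system that can only be observed through noisy simulations. The procedure of Kiefer and Wolfowitz [1], extended to vectors by Blum [2], perturbs one coordinate at a time. SPSA [3], [4] perturbs all coordinates by random signs. The signs can be replaced by a deterministic cycle, which also works with one simulation per update [5], [6]. The standard theory of these methods assumes a smooth objective. Rásonyi and Tikosi [7] allow discontinuous sample costs, but their mean cost is still differentiable.

Many objectives have kinks, for instance worst-case costs and costs with absolute-value penalties. Plain finite differences need not then approximate a subgradient. The usual remedy changes the algorithm by drawing the perturbation from a continuous distribution, so that one estimates the gradient of a smoothed objective [8]–[11].

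Less is known about the original algorithms. Khan and Yuan [12] show that limiting central differences at a fixed point give a subgradient in two dimensions, but not in three. He, Fu and Marcus [13] state a convergence theorem for SPSA on nondifferentiable convex objectives. We will see that, for sign perturbations, no such statement can hold under the classical step-size conditions alone. To our knowledge, it has not been determined when the original algorithms converge on nonsmooth problems, or at what rate.

Our starting point is the work of Mandal and Bhatnagar [14] on tuning the scalar $n$ of $n$-step temporal difference learning. They alternate the perturbation between $+1$ and $-1$, so that the large term of a one-simulation estimate cancels over each cycle. Since the derivative of their objective has jumps, they compare the recursion with a differential inclusion (DI). We use both ideas for general objectives on $\mathbb R^d$.

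The difficulty is that, for $d\ge2$, the average update over a cycle can lie far from every nearby subgradient. The error does not shrink with $c_k$. However, it oscillates on the spatial scale $c_k$, whereas the simulation noise spreads the iterates over the scale $a_k/c_k^2$. Convergence depends on which scale is larger. Our contributions are the following.

1. If $\alpha<3\gamma$, the iterates track the Clarke DI for every Lipschitz objective. For coercive convex objectives they converge to the minimizers, with no stability assumption (Theorem 1).
2. If $\alpha\ge3\gamma$ and $d\ge2$, every design fails almost surely on some convex Lipschitz objective (Theorem 2). This includes the critical exponents $(1,1/3)$ proposed in [1].
3. With suitable constant step-sizes, the average error on convex Lipschitz objectives is at most $T^{-1/5}\log T$ (Theorem 3).
4. For coordinate and sign perturbations, no constant step-sizes improve the exponent $1/5$ (Theorem 4). These algorithms are therefore slower than spherical smoothing, which attains $T^{-1/4}$ [9].

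Finally, we note the sources of our techniques. The proofs use perturbed test functions [15], with a corrector in the spirit of Zvonkin's transformation [16]. The view that iteration noise convolves the objective appears in [17] for stochastic gradient descent.

## II. The Methodology

### A. The Algorithms

Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz. A simulation at $z$ returns $Y(z)=f(z)+\zeta$. The errors $\zeta$ are i.i.d., with mean zero, variance $\sigma^2>0$ and finite fourth moment.

A *design* is a list $\Delta^1,\dots,\Delta^p\in\mathbb R^d$, with $p$ even, such that
$$\Delta^{2j}=-\Delta^{2j-1},\qquad \frac1p\sum_{j=1}^p\Delta^j(\Delta^j)^{\top}=I. \tag{1}$$
We write $\Delta$ for a uniformly chosen entry. The *coordinate design* consists of the vectors $\pm\sqrt d\,e_i$. A *sign design* has all its entries in $\{\pm1\}^d$. Examples are the whole cube, and the rows of $d$ columns of a Hadamard matrix together with their negatives.

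> **Algorithm 1: three ways to use a design.** Given $x_1$, repeat one of the following for $k=1,2,\dots$
>
> **KW.** Set $x_{k+1}=x_k-\frac{a_k}{pc_k}\sum_j\Delta^j\,Y(x_k+c_k\Delta^j)$.
>
> **SP.** Draw an independent copy $\Delta_k$ of $\Delta$ and set $x_{k+1}=x_k-\frac{a_k}{2c_k}\Delta_k\,[Y(x_k+c_k\Delta_k)-Y(x_k-c_k\Delta_k)]$.
>
> **DP.** Set $z_0=x_k$ and $z_j=z_{j-1}-\frac{a_k}{pc_k}\Delta^j\,Y(z_{j-1}+c_k\Delta^j)$ for $j=1,\dots,p$. Set $x_{k+1}=z_p$.

KW with the coordinate design is the Kiefer–Wolfowitz algorithm with central differences. SP with the whole cube is SPSA. DP updates after every simulation and is the vector form of the alternating perturbations in [14].

### B. Step-Sizes and the Mean Update

Until Section IV we take $a_0,c_0>0$, $k_0\ge0$ and
$$a_k=a_0(k+k_0)^{-\alpha},\qquad c_k=c_0k^{-\gamma},\qquad \gamma>0,\quad \gamma+\tfrac12<\alpha\le1. \tag{2}$$
These are exactly the exponents that meet the classical conditions $c_k\to0$, $\sum a_k=\infty$ and $\sum(a_k/c_k)^2<\infty$. The mean gradient estimate is
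$$g_c(x)=c^{-1}\mathbb E[\Delta f(x+c\Delta)].$$
Subtracting $f(x)$ inside the expectation shows that $|g_c|\le d\operatorname{Lip}(f)$.

Let $\tau^2=\sigma^2/p$ for KW and DP, and $\tau^2=\sigma^2/2$ for SP. Define
$$s_k=\frac{\tau^2a_k}{2c_k^2}. \tag{3}$$
Then $s_k\to0$, $\sum a_ks_k\log k<\infty$, and $s_k/c_k\asymp k^{3\gamma-\alpha}$.

An example shows what can go wrong. In the plane, let $f=\max(4u,-u)$ with $u=x^{(1)}+2x^{(2)}$. Every subgradient is a multiple of $(1,2)$. At points with $u=-c$, however, the central differences of half-width $c$ equal $(-1,\frac12)$, for every $c>0$. This vector is orthogonal to $(1,2)$. It moves the iterate along the valley of $f$, and can overcome a gentle opposing slope.

## III. Asymptotic Convergence Analysis

Lemma 1 puts the three schemes into one form, and Lemma 2 is a discrete Itô formula for that form. Lemma 3 constructs a corrector, which Proposition 1 uses to average out the finite-difference error when $\alpha<3\gamma$. Theorem 1 then gives convergence. Lemma 4 constructs a different test function, from which Theorem 2 obtains divergence when $\alpha\ge3\gamma$.

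We write $g_k=g_{c_k}$ and $t_k=\sum_{i<k}a_i$, and $\mathcal F_k$ for the history before iteration $k$. The constant $C>0$ may change from line to line. It never depends on $k$, on the point $x$, or on the variables $c,s,t$ below.

**Definition 1.** A random sequence $(e_k)$ is *negligible* if, almost surely, for every $\ell>0$,
$$\max\Big\{\Big|\sum_{i=k}^{j-1}a_ie_i\Big|:\ j\ge k,\ t_j\le t_k+\ell\Big\}\to0\quad\text{as }k\to\infty.$$

This holds if $e_k\to0$ or if $\sum a_ke_k$ converges, and it is preserved under sums. Splitting time into windows of length about one shows that it implies $\sum_{i<k}a_ie_i=o(t_k)$.

**Lemma 1.** *Each scheme satisfies*
$$x_{k+1}=x_k+y_k-a_kr_k,\qquad y_k=-a_k\big(g_k(x_k)+m_k\big)+\frac{a_k}{c_k}\xi_k. \tag{4}$$
*The $\xi_k$ are i.i.d., with mean zero, covariance $\tau^2I$ and finite fourth moment, and $\xi_k$ is independent of $\mathcal F_k$. Moreover $\mathbb E[m_k\mid\mathcal F_k]=0$, $|m_k|\le C\operatorname{Lip}(f)$, and $(|r_k|)$ is negligible. For KW and SP, $r_k=0$.*

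*Proof.* For SP, take $\xi_k=-\Delta_k(\zeta^+-\zeta^-)/2$, and let $m_k$ be the noiseless gradient estimate minus $g_k(x_k)$. For KW and DP, take $m_k=0$ and $\xi_k=-p^{-1}\sum_j\Delta^j\zeta_j$, where the $\zeta_j$ are the errors of iteration $k$. This leaves, for DP only,
$$r_k=\frac1{pc_k}\sum_j\Delta^j\big[f(z_{j-1}+c_k\Delta^j)-f(x_k+c_k\Delta^j)\big].$$

Put $E_k=\sum_j|\zeta_j|$. Since $a_k/c_k$ is bounded, induction on $j$ gives $|z_j-x_k|\le C(a_k/c_k)(1+|x_k|+E_k)$. Hence
$$|r_k|\le Cs_k(1+|x_k|+E_k).$$
Almost surely, the martingale $\sum(a_k/c_k)\xi_k$ converges and $\sum a_ks_k(1+E_k)<\infty$. Summing (4) therefore gives
$$|x_k|\le O(1+t_k)+C\sum_{i<k}a_is_i|x_i|.$$
By the discrete Gronwall inequality, $|x_k|=O(1+t_k)$. Also $s_kt_k=O(k^{1-2(\alpha-\gamma)}\log k)\to0$. Thus $s_k(1+|x_k|)\to0$. Together with $\sum a_ks_kE_k<\infty$, this shows that $(|r_k|)$ is negligible. ∎

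Define the operator
$$\mathcal L_kV=-\langle g_k,\nabla V\rangle+s_k\operatorname{tr}\nabla^2V.$$

**Lemma 2.** *Let $V_k:\mathbb R^d\to\mathbb R$ be deterministic $C^2$ functions. Suppose that $\sup|V_{k+1}-V_k|=o(a_k)$ and that, for large $k$,*
$$|\nabla V_k|\le C,\qquad|\nabla^2V_k|\le\frac C{c_k+s_k},\qquad\operatorname{Lip}(\nabla^2V_k)\le\frac{C\log k}{c_k(c_k+s_k)}.$$
*Then $V_{k+1}(x_{k+1})-V_k(x_k)=a_k\big(\mathcal L_kV_k(x_k)+e_k\big)$, where $(e_k)$ is negligible.*

*Proof.* Replacing $V_{k+1}(x_{k+1})$ by $V_k(x_k+y_k)$ costs at most $o(a_k)+Ca_k|r_k|$, which is a negligible contribution. We expand $V_k(x_k+y_k)$ around $x_k$.

The first-order term is $-a_k\langle g_k,\nabla V_k\rangle$ plus a martingale difference of conditional variance $O(a_k^2/c_k^2)$.

The second-order term is
$$\frac{a_k^2}{2c_k^2}\,\xi_k^\top\nabla^2V_k\,\xi_k+O\big(a_ks_k(1+|\xi_k|)\big).$$
Its leading part is $a_ks_k\operatorname{tr}\nabla^2V_k$ plus a martingale difference. That difference has conditional variance $O(a_k^2)$, because $s_k|\nabla^2V_k|\le C$.

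The Taylor remainder is at most
$$C\,\frac{a_k^3}{c_k^3}\cdot\frac{(1+|\xi_k|^3)\log k}{c_k(c_k+s_k)}\le Ca_ks_k(1+|\xi_k|^3)\log k.$$

Both martingales are bounded in $L^2$, and the remaining error terms have summable expected absolute values. All these series therefore converge almost surely. ∎

We now compare $g_c$ with a true gradient. Let $f_c(x)$ be the average of $f$ over the ball of radius $c\sqrt d$ about $x$, and let $U$ be uniform on the sphere of radius $\sqrt d$. The divergence theorem gives $\nabla f_c(x)=c^{-1}\mathbb E[Uf(x+cU)]$, as in [9]. Hence
$$b_c(x):=g_c(x)-\nabla f_c(x)=c^{-1}\int z\,f(x+cz)\,\mu(dz), \tag{5}$$
where $\mu$ is the law of $\Delta$ minus the law of $U$. Both laws are symmetric with covariance $I$. Thus $\mu$ annihilates all polynomials of degree at most three.

Let $P_th(x)=\mathbb E\,h(x+\sqrt{2t}\,Z)$ with $Z$ standard Gaussian, so that $\partial_tP_th=\operatorname{tr}\nabla^2P_th$. Operators act on vector fields componentwise.

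**Lemma 3.** *Let $0<c\le s\le\frac12$ and*
$$\Psi=\frac1s\int_{s^2c^2}^{s^2}P_tb_c\,dt.$$
*Then*
$$|\Psi|\le Cs,\qquad|\nabla\Psi|\le\frac{Cc}s,\qquad|\nabla^2\Psi|\le\frac Cs,\qquad|\nabla^3\Psi|\le\frac{C\log(1/s)}{sc},$$
*and*
$$|s\operatorname{tr}\nabla^2\Psi+b_c|\le C(s+c^2/s^2). \tag{6}$$

*Proof.* By (5), $|b_c|\le C$ and $\operatorname{Lip}(b_c)\le C/c$. The first bound gives $|\Psi|\le Cs$.

Every Lipschitz $h$ satisfies $|\nabla^jP_th|\le C\operatorname{Lip}(h)\,t^{-(j-1)/2}$ for $j\ge1$. Therefore
$$|\nabla^jP_tb_c|\le Cc^{-1}t^{-(j-1)/2},\qquad j=1,2,3. \tag{7}$$
Next, $\nabla^jP_tb_c$ is given by (5) with $\nabla^jP_tf$ in place of $f$. The second-order Taylor polynomial of $\nabla^jP_tf$ contributes nothing to that integral. Hence
$$|\nabla^jP_tb_c|\le Cc^2\sup|\nabla^{j+3}P_tf|\le Cc^2t^{-(j+2)/2},\qquad j=0,\dots,3. \tag{8}$$
Integrating (7) over $t\le c^2$ and (8) over $t\ge c^2$ gives the derivative bounds.

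Finally, $s\operatorname{tr}\nabla^2\Psi=P_{s^2}b_c-P_{s^2c^2}b_c$. The first term is $O(c^2/s^2)$ by (8). The function $P_{s^2c^2}b_c$ is within $Csc\operatorname{Lip}(b_c)\le Cs$ of $b_c$. ∎

**Proposition 1.** *If $\alpha<3\gamma$, then $x_{k+1}=x_k-a_k\big(\nabla f_{c_k}(x_k)+e_k\big)$, where $(e_k)$ is negligible.*

*Proof.* The sequences $m_k$, $r_k$ and $\xi_k/c_k$ are negligible, so it suffices to treat $b_{c_k}(x_k)$. Since $c_k/s_k\to0$, Lemma 3 applies with $(c,s)=(c_k,s_k)$ for large $k$. Call the resulting function $\Psi_k$.

From $k$ to $k+1$, both $c_k$ and $s_k$ change by a factor $1+O(1/k)$. Writing (5) with the quotients $(f(x+cz)-f(x))/c$ shows that $|b_{c_{k+1}}-b_{c_k}|\le C/k$. It follows that
$$|\Psi_{k+1}-\Psi_k|\le Cs_k/k=o(a_k).$$
Lemma 2 thus applies to each component of $\Psi_k$.

The sequence $\big(\Psi_{k+1}(x_{k+1})-\Psi_k(x_k)\big)/a_k$ is negligible, because its weighted sums telescope and $\sup|\Psi_k|\to0$. Hence $\mathcal L_k\Psi_k(x_k)$ is negligible. By Lemma 3,
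$$\mathcal L_k\Psi_k=-b_{c_k}+O(s_k+c_k/s_k),$$
and the last term tends to zero. ∎

Let $\partial f$ be the Clarke subdifferential, and consider the DI
$$\dot x(t)\in-\partial f(x(t)). \tag{9}$$
The right side is bounded, has a closed graph, and has nonempty compact convex values. An absolutely continuous path $x(\cdot)$ is a *perturbed solution* if there are a locally integrable $e(\cdot)$ and a function $\delta(t)\to0$ such that:

- $\sup_{0\le v\le\ell}\big|\int_t^{t+v}e\big|\to0$ as $t\to\infty$, for every $\ell$;
- for almost every $t$, the vector $\dot x(t)+e(t)$ is within $\delta(t)$ of $-\partial f(z)$ for some $z$ within $\delta(t)$ of $x(t)$.

Theorem 3.6 of Benaïm, Hofbauer and Sorin [18] states that the limit set of a bounded perturbed solution is internally chain transitive for the DI.

**Theorem 1.** *Assume (2) and $\alpha<3\gamma$. For every design and each of KW, SP and DP, the following hold almost surely.*

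*(a) If $(x_k)$ is bounded, its set of limit points is internally chain transitive for (9).*

*(b) If $f$ is convex and its set $S$ of minimizers is nonempty and bounded, then $\operatorname{dist}(x_k,S)\to0$.*

*Proof.* Let $h_k=\nabla f_{c_k}(x_k)$, and let $e_k$ be as in Proposition 1. The $h_k$ are bounded, and $x_{k+1}-x_k\to0$.

(a) Fix $\delta>0$. By upper semicontinuity, every point $z$ has a radius $R_z<\delta/2$ such that $\partial f$ maps the ball $B(z,R_z)$ into the closed $\delta/2$-neighborhood of $\partial f(z)$. That neighborhood is convex.

Finitely many balls $B(z,R_z/2)$ cover the closure of $\{x_k\}$. The vector $h_k$ is the average of $\nabla f$ over $B(x_k,c_k\sqrt d)$. For large $k$, it is therefore within $\delta/2$ of $\partial f(z)$ for some $z$ with $|z-x_k|<\delta/2$. As $\delta$ is arbitrary, the piecewise linear path with $x(t_k)=x_k$ is a bounded perturbed solution, and the cited theorem applies.

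(b) Write $\rho=\operatorname{dist}(\cdot,S)$, let $\Pi$ be the projection onto $S$, and fix $\eta>0$. By compactness of $\{\rho=\eta\}$ and convexity, there is $\lambda>0$ with $f-\min f\ge\lambda\rho$ on $\{\rho\ge\eta\}$. On that set, $\nabla\rho(x)=(x-\Pi x)/\rho(x)$ is Lipschitz.

The function $f_c$ is convex and $|f_c-f|\le Cc$. Hence, whenever $\rho(x_k)\ge\eta$,
$$\langle h_k,\nabla\rho(x_k)\rangle\ge\frac{f_{c_k}(x_k)-f_{c_k}(\Pi x_k)}{\rho(x_k)}\ge\lambda-\frac{Cc_k}{\eta}.$$

Consider the window from $k$ to the first index $k'$ with $t_{k'}\ge t_k+1$. On it, put $\tilde x_j=x_j+\sum_{i=k}^{j-1}a_ie_i$. Then $\tilde x_{j+1}=\tilde x_j-a_jh_j$, and $\tilde x_j-x_j=o(1)$ uniformly as $k\to\infty$.

For large $k$, the condition $\rho(\tilde x_j)\ge2\eta$ thus implies $\rho(\tilde x_{j+1})\le\rho(\tilde x_j)-\lambda a_j/2$. Otherwise $\rho(\tilde x_{j+1})\le2\eta+o(1)$. Throughout the window, therefore,
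$$\rho(x_j)\le\max\{2\eta,\ \rho(x_k)-\lambda(t_j-t_k)/2\}+o(1).$$
Chaining consecutive windows gives $\limsup\rho(x_k)\le2\eta$. Now let $\eta\to0$. ∎

**Remark 1.** Suppose that $f$ is also semialgebraic. Then $f$ is a Lyapunov function for the set $\{x:0\in\partial f(x)\}$ under (9), and its values on that set have empty interior [19]. By [18, Proposition 3.27], every limit point in Theorem 1(a) then satisfies $0\in\partial f(x)$.

**Remark 2.** When $d=1$, pairing $\Delta$ with $-\Delta$ shows that $g_c(x)$ is a convex combination of secant slopes near $x$. The proof of Theorem 1 then works directly with $h_k=g_k(x_k)$, for all exponents in (2). The threshold therefore does not appear in scalar problems such as that of [14].

We turn to necessity, and assume $d\ge2$. Given orthonormal vectors $\nu,v$ and $\theta\in(0,1)$, consider the convex ridge function
$$f^0(x)=\langle\nu,x\rangle_+-\theta\langle\nu,x\rangle\ \ge0.$$
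Put $A=\langle\nu,\Delta\rangle$, $B=\langle v,\Delta\rangle$ and $A^*=\max A>0$. With $u=\langle\nu,x\rangle/c$, the components of the mean gradient estimate of $f^0$ along $\nu$ and $v$ are
$$h(u)=\mathbb E[A(u+A)_+]-\theta,\qquad\beta(u)=\mathbb E[B(u+A)_+].$$
Both functions are Lipschitz. By (1), $\beta$ vanishes outside $[-A^*,A^*]$, while $h=-\theta$ to the left of that interval and $h=1-\theta$ to the right. Also $h$ is nondecreasing, since $h'(u)=\mathbb E[A\mathbf 1_{\{A>-u\}}]\ge0$ almost everywhere.

**Lemma 4.** *For every $\kappa\ge0$ there are $\nu,v,\theta$ as above, a number $\beta_0>0$, and a $C^1$ function $w$ whose derivative is Lipschitz and compactly supported, such that*
$$-\beta-hw+\kappa w'\le-\beta_0\quad\text{on }\mathbb R. \tag{10}$$

*Proof.* The design is finite and $d\ge2$. We may therefore choose $\nu$ parallel to no nonzero design point, and such that $\langle\nu,\cdot\rangle$ has a unique maximizer $\Delta^*$ among the design points. Choose $v\perp\nu$ with $\langle v,\Delta^*\rangle>0$.

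For $u$ slightly larger than $-A^*$, only $\Delta^*$ contributes to the expectations. There $\beta>0$ and $h$ is strictly increasing.

*Case $\kappa=0$.* Pick such a point $u_0$, and choose $\theta$ so that $h(u_0)=0$. Let $\chi$ be a smooth function with the sign of $u-u_0$ that equals $\pm1$ for $|u-u_0|\ge1$. Then $h\chi\ge0$, and $h\chi$ is bounded away from zero outside every neighborhood of $u_0$. Hence $w=\lambda\chi$, with $\lambda$ large, satisfies (10) with $\beta_0=\beta(u_0)/2$.

*Case $\kappa>0$.* Let $H(u)=\int_0^uh$ and
$$\bar\beta=\frac{\int\beta e^{-H/\kappa}}{\int e^{-H/\kappa}}. \tag{11}$$
The parameter $\theta$ enters $H$ only through the term $-\theta u$. As a function of $\theta$, the numerator is thus a Laplace transform of a nonzero, continuous, compactly supported function. It is entire and not identically zero, so $\bar\beta\ne0$ for some $\theta\in(0,1)$. Replacing $v$ by $-v$ if necessary, we have $\bar\beta>0$. Set
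$$w(u)=\kappa^{-1}e^{H(u)/\kappa}\int_{-\infty}^u(\beta-\bar\beta)e^{-H/\kappa}. \tag{12}$$
Then $\kappa w'=hw+\beta-\bar\beta$, which is (10) with $\beta_0=\bar\beta$.

The integrand in (12) has total integral zero. Direct integration gives $w=-\bar\beta/\theta$ for $u\le-A^*$ and $w=\bar\beta/(1-\theta)$ for $u\ge A^*$. So $w'$ has compact support, and the differential equation shows that it is Lipschitz. ∎

**Theorem 2.** *Assume (2), $\alpha\ge3\gamma$ and $d\ge2$. For every design and each of KW, SP and DP, there is a convex Lipschitz $f$ with unique minimizer $0$ such that, from every initial point,*
$$\liminf_{k\to\infty}f(x_k)/t_k>0\quad\text{almost surely}.$$
*In particular, $f(x_k)\to\infty$. If $\alpha>3\gamma$, then $f$ depends only on the design.*

*Proof.* The ratio $s_k/c_k$ tends to a finite limit $\kappa$, which is zero if $\alpha>3\gamma$. Take the objects of Lemma 4 for this $\kappa$. With $W(u)=\int_0^uw$, define
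$$f(x)=f^0(x)+\eta|x|,\qquad V_c(x)=\langle v,x\rangle+cW(\langle\nu,x\rangle/c), \tag{13}$$
where $\eta>0$ satisfies $\eta d(1+\sup|w|)\le\beta_0/4$.

We have $\nabla V_c=v+w(u)\nu$ and $\nabla^2V_c=c^{-1}w'(u)\nu\nu^\top$. Also $\partial_cV_c=W(u)-uw(u)$ is bounded, because $w'$ has compact support. Since $s_k\le Cc_k$ and $|c_{k+1}-c_k|\le Cc_k/k=o(a_k)$, Lemma 2 applies to $V_{c_k}$.

The term $\eta|x|$ changes $g_k$ by at most $\eta d$. For large $k$, uniformly in $x$,
$$\mathcal L_kV_{c_k}\le-\beta-hw+\frac{s_k}{c_k}w'+\frac{\beta_0}4\le-\frac{\beta_0}2.$$
Summing Lemma 2 gives $V_{c_k}(x_k)\le-\beta_0t_k/2+o(t_k)$. The claim follows from $|V_c(x)|\le C|x|$ and $f(x)\ge\eta|x|$. ∎

Table I applies Theorems 1 and 2 to some choices of exponents.

**Table I.** Convergence on all coercive convex Lipschitz objectives, $d\ge2$.

| $(\alpha,\gamma)$ | Origin | Converges on all? |
|---|---|---|
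| $(1,1/3)$ | Kiefer and Wolfowitz [1] | No |
| $(1,1/6)$ | Asymptotically optimal for smooth SPSA [3] | No |
| $(0.602,0.101)$ | Practical recommendation [4] | No |
| $(1,0.4)$ | An instance of $\alpha<3\gamma$ | Yes |

**Remark 3.** Projecting each $x_{k+1}$ onto a compact convex set with $0$ in its interior does not repair the failure. On the event $x_k\to0$, the projection is inactive from some iteration onward. The proof of Theorem 2 applies from every starting time and point, so this event has probability zero.

## IV. Finite-Time Results

We now run KW or SP from $x_1=0$ with constant step-sizes $a>0$ and $c\in(0,1]$. We drop the index $k$ from $s$, $g$ and $\mathcal L$. Let $\mathcal C$ be the class of convex 1-Lipschitz functions that have a minimizer in the closed unit ball, and put
$$\mathrm{Err}_T(a,c)=\sup_{f\in\mathcal C}\ \frac1T\sum_{k=1}^T\big(\mathbb Ef(x_k)-\min f\big).$$
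Constants in this section depend only on the design, the scheme and the noise law.

Suppose that $|\nabla^2V|\le D_2$ and $\operatorname{Lip}(\nabla^2V)\le D_3$. By (4), the conditional second-moment matrix of $y_k$ is $2asI+O(a^2/c)$, and its conditional third absolute moment is $O(a^3/c^3)$. Taylor's formula gives
$$\mathbb E[V(x_{k+1})\mid\mathcal F_k]=V(x_k)+a\,\mathcal LV(x_k)+O\big(asc(D_2+sD_3)\big). \tag{14}$$

We also need a weighted form. Let $\omega(x)=(1+|x|^2)^{1/2}$. If $a\le c$, $|\nabla^2V|\le D_2\omega$ and $|\nabla^3V|\le D_3\omega$, then (14) holds with its error multiplied by $\omega(x_k)$. This follows from $\omega(x+y)\le\omega(x)(1+|y|)$ and the finite fourth moment of $\xi_k$.

The next lemma uses convexity to replace (7) and (8) by bounds in terms of local curvature.

**Lemma 5.** *Let $f\in\mathcal C$ and $K_t=\operatorname{tr}\nabla^2P_tf\ge0$. Then, pointwise,*
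$$|\nabla P_tb_c|\le CK_{t+c^2}\quad(t>0),\qquad|\nabla P_tb_c|\le Cc^2t^{-1}K_{2t}\quad(t\ge c^2).$$

*Proof.* Let $\mu$ be supported in $B(0,R)$, and fix $x$. Subtracting a supporting affine function at $x$ changes neither $b_c$ nor $K_t$. We may thus assume that $f\ge0=f(x)$.

By convexity, the Lipschitz constant of $f$ on $B(x,(R+1)c)$ is at most $c^{-1}\sup_{B(x,(R+2)c)}f$. By Jensen's inequality, each value $f(y)$ in this supremum is at most the average of $f$ over $B(y,c)$. Since $f\ge0$, that average is at most $CP_{c^2}f(x)$.

The map $r\mapsto P_{r^2}f(x)$ is convex and vanishes at zero, so $P_{c^2}f(x)\le2c^2K_{c^2}(x)$. With (5), these bounds give $|\nabla b_c|\le CK_{c^2}$ almost everywhere. Applying $P_t$ proves the first claim.

For the second claim, the Taylor argument behind (8) gives
$$|\nabla P_tb_c(x)|\le Cc^2\sup_{|y|\le Rc}|\nabla^4P_tf(x+y)|.$$
Write $\nabla^4P_tf=\nabla^2P_{t/2}(\nabla^2P_{t/2}f)$. The inner Hessian is positive semidefinite, so its norm is at most $K_{t/2}$. The kernel $q_t$ of $P_t$ satisfies
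$$|\nabla^2q_{t/2}(z+y)|\le Ct^{-1}q_{3t/2}(z)\qquad\text{for }|y|\le R\sqrt t.$$
The supremum is therefore at most $Ct^{-1}P_{3t/2}K_{t/2}(x)=Ct^{-1}K_{2t}(x)$. ∎

**Theorem 3.** *For any design, let $a=T^{-4/5}/\log T$ and $c=a^{3/8}$. Then $\mathrm{Err}_T(a,c)\le T^{-1/5}\log T$ for all sufficiently large $T$.*

*Proof.* Put $\Lambda=\log T$. We have
$$s\asymp a^{1/4},\qquad c\asymp s^{3/2},\qquad aT\to\infty,\qquad aTs\Lambda\asymp\Lambda^{-1/4}\to0.$$
Translate so that $f(0)=\min f=0$ and $|x_1|\le1$. Let $M=\max_{k\le T+1}\mathbb E\,\omega(x_k)^2$, which is finite.

*Step 1: the average curvature is $O(M/s)$.* For $c^2\le t\le1$, take $V=\omega P_tf$. Then
$$0\le V\le C\omega^2,\qquad\mathcal LV=s\,\omega K_t+O(\omega).$$
The weighted form of (14) applies with $D_2=C/c$ and $D_3=C/c^2$. Its error is $O(a\omega)$, since $s+s^2/c\le C$. Summing over $k$ and using $aT\ge1$, we obtain
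$$\frac1T\sum_{k=1}^T\mathbb E[(\omega K_t)(x_k)]\le\frac{CM}s.$$
Let $\Psi$ be as in Lemma 3. Integrate the first bound of Lemma 5 over $t\le c^2$ and the second over $c^2\le t\le s^2$. This gives
$$\frac1T\sum_{k=1}^T\mathbb E[(\omega|\nabla\Psi|)(x_k)]\le\frac{CMc^2\Lambda}{s^2}\le CMs\Lambda. \tag{15}$$

*Step 2: a corrected squared distance.* Take $V=\frac12|x|^2-\langle x,\Psi\rangle$. By Lemma 3, the weighted form of (14) applies with $D_2=C/s$ and $D_3=C\Lambda/(sc)$. Its error is $O(as\Lambda\omega)$. By (6) and $c^2/s^2\asymp s$,
$$\mathcal LV=-\langle g-b_c,x\rangle+O\big(\omega(s+|\nabla\Psi|)\big).$$
Moreover,
$$\langle g-b_c,x\rangle=\langle\nabla f_c(x),x\rangle\ge f_c(x)-f_c(0)\ge f(x)-Cc.$$
Sum over $k\le N$, for any $N\le T$. Using (15) and $|\Psi|\le Cs$, we get
$$\tfrac12\mathbb E|x_{N+1}|^2+a\sum_{k=1}^N\mathbb Ef(x_k)\le\tfrac12+CM(s+aTs\Lambda).$$
The coefficient of $M$ tends to zero. Since $f\ge0$, maximizing over $N$ gives $M\le3$ for large $T$. Taking $N=T$ then gives $a\sum_{k\le T}\mathbb Ef(x_k)\le1$ for large $T$, which is the claim. ∎

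By Jensen's inequality, the same bound holds for the expected error of the averaged iterate.

Call a design *anisotropic* if $\mathbb E\langle\nu,\Delta\rangle^4$ is not constant over unit vectors $\nu$. For $d\ge2$, the coordinate design and every sign design are anisotropic, as one sees by comparing $\nu=e_1$ with $\nu=(e_1+e_2)/\sqrt2$.

**Theorem 4.** *For an anisotropic design, $\mathrm{Err}_T(a,c)\ge T^{-1/5}/C$ for all $T\ge2$, $a>0$ and $c\in(0,1]$.*

*Proof.* Let $\varepsilon=\mathrm{Err}_T(a,c)$. We may assume that $\varepsilon$ is below a small constant.

*Step 1: $aT\ge1/(4d\varepsilon)$.* Take $f=\eta|x^{(1)}-1|$ with $\eta=\min\{1,1/(2daT)\}$. Since $|g|\le d\eta$, we have $|\mathbb Ex_k|\le\frac12$ for $k\le T$. Jensen's inequality gives $\varepsilon\ge\eta/2$, and the claim follows.

*Step 2: $s\le C\varepsilon$.* Take $f=\eta|x^{(1)}|$ and $N=\min\{\lceil c^{-2}\rceil,\lfloor T/2\rfloor\}$. By (4),
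$$x^{(1)}_{k+N}-x^{(1)}_k=\frac ac\sum_{i=k}^{k+N-1}\xi_i^{(1)}+O(\eta aN).$$
The sum has second moment $\tau^2N$ and fourth moment $O(N^2)$. By Hölder's inequality, its expected absolute value is at least $\sqrt N/C$. Since $c\sqrt N\le\sqrt2$, a small constant $\eta$ gives
$$\mathbb E|x^{(1)}_{k+N}|+\mathbb E|x^{(1)}_k|\ge aN/C.$$
Summing over $k\le T-N$ yields $aN\le C\varepsilon$. By Step 1 this excludes $N=\lfloor T/2\rfloor$. Hence $a/c^2\le C\varepsilon$.

*Step 3: a uniform version of Lemma 4.* We claim that, for all $\kappa\ge0$, its objects can be chosen with $\min(\theta,1-\theta)\ge1/C$ and
$$\beta_0=\frac1{C(1+\kappa)^2},\qquad|w|\le C,\qquad|w'|+\operatorname{Lip}(w')\le\frac C{1+\kappa}. \tag{16}$$
A choice that works for one $\kappa$ also works for nearby values, with $\beta_0$ halved. By compactness, it suffices to treat large $\kappa$.

By anisotropy, $\mathbb E\langle\nu,\Delta\rangle^4$ has a nonzero tangential derivative somewhere on the sphere. Thus there are orthonormal $\nu,v$ with $\mathbb E[A^3B]\ne0$. Take $\theta=\frac14$.

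The symmetry of the design makes $\beta$ and $h-\frac14$ odd, so $H(u)-u/4$ is even. Also, $\beta''$ is the measure $\mathbb E[B\,\delta_{-A}]$, where $\delta_{-A}$ is a point mass. Two integrations by parts give
$$\int\beta H=\frac14\int u\beta(u)\,du=-\frac1{24}\mathbb E[A^3B]\ne0.$$
Since $\int\beta=0$, the numerator of (11) is $-\kappa^{-1}\int\beta H+O(\kappa^{-2})$. The denominator is of order $\kappa$. After fixing the sign of $v$, we have $\bar\beta\asymp\kappa^{-2}$.

Define $w$ by (12). It is constant on each side of $[-A^*,A^*]$, with $w(-A^*)=-4\bar\beta$. The equation $\kappa w'=hw+\beta-\bar\beta$ and Gronwall's inequality on $[-A^*,A^*]$ give the remaining bounds in (16).

*Step 4: $c\le C\varepsilon^{3/2}$.* Let $\kappa=s/c$. Use $f$ and $V_c$ from (13), with $\eta$ a small constant multiple of $\beta_0$. Then $f\in\mathcal C$ and $\mathcal LV_c\le-\beta_0/2$.

By (16), we can apply (14) with $D_2=C/(c+s)$ and $D_3=D_2/c$. Its error is $O(as)$, so
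$$\mathbb EV_c(x_{k+1})\le-ak(\beta_0/2-C_1s)$$
for a constant $C_1$.

If $\beta_0\le4C_1s$, then $\beta_0\le C\varepsilon$ by Step 2. Otherwise $\mathbb E|x_{k+1}|\ge ak\beta_0/C$, which gives $\varepsilon\ge aT\beta_0^2/C$. Step 1 then again yields $\beta_0\le C\varepsilon$. In both cases, (16) gives $\kappa\ge\varepsilon^{-1/2}/C$, so $c=s/\kappa\le C\varepsilon^{3/2}$.

Steps 2 and 4 give $a=2sc^2/\tau^2\le C\varepsilon^4$. Step 1 now gives $T\ge\varepsilon^{-5}/C$. ∎

## V. Conclusions

We determined when Kiefer–Wolfowitz, SPSA and their one-simulation deterministic variant converge on nonsmooth objectives. For power-law step-sizes obeying the classical conditions, and in every dimension $d\ge2$, the exact requirement is $a_k/c_k^3\to\infty$. The simulation noise then supplies the smoothing that a finite design lacks. The usual step-size choices violate this requirement and can drive a convex cost to infinity. With the best constant step-sizes, Kiefer–Wolfowitz and SPSA have worst-case average error $T^{-1/5}$ on convex Lipschitz objectives, up to a logarithm.

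Our analysis assumes additive i.i.d. noise and does not track how the constants depend on the dimension. It would be useful to treat Markov noise, as arises in long-run average problems such as that of [14], and to remove the logarithmic gap between Theorems 3 and 4.
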